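# A Sharp Memory Exponent for Nearly Optimal Jump-Robust Solvers on Three-Dimensional Voxel Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the working memory needed to solve a linear finite element system in nearly linear time, when the element data are read-only and the solution is written once. The mesh is a cube of $n$ voxels, obtained by uniform refinement of $n_0$ coarse voxels. In three dimensions we construct a scalar coefficient of contrast $n^3$, constant on the coarse voxels, for which every algorithm with $M\ge\log_2 n$ bits of memory and relative energy error of order $n_0^{-1/3}$ makes at least $c\,n\,n_0^{2/3}/M$ reads. Conversely, for every fixed $\delta>0$ we give a randomized variable-step method with work $n$ and memory $n_0^{2/3+\delta}$, up to powers of $\log n$. It assumes bounded contrast inside each coarse voxel, and data and tolerance of $O(\log n)$ bits. The jumps between coarse voxels are otherwise arbitrary. The exponent $2/3$ is therefore sharp.

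**Keywords:** element-by-element methods, variable-step preconditioners, discontinuous coefficients, time-space tradeoff.

## 1 Introduction

A solver for very large finite element systems should have a cost nearly proportional to the number $n$ of unknowns, be insensitive to jumps of the coefficients, and use little memory. Axelsson and Larin [3] single out two obstacles. The coarse mesh dictated by the geometry may be large, and the data of a large voxel model may not fit into memory. Their element-by-element form of the variable-step multilevel method [4] dispenses with assembled matrices, and they describe its memory requirement as minimal. It still keeps several vectors of length $n$. This raises the question of what the minimum really is.

Brandt's segmental refinement [8] aims at discretization accuracy without storing the fine grid. Adams et al. [2] study it for the Poisson equation and leave variable coefficients open. Compact multigrid [18] uses $O(n)$ bits, and blocking covers [15] reduce the traffic to a writable secondary memory. Arbitrary jumps are handled by graph Laplacian solvers. These achieve nearly linear work with at least linear memory [14, 20], or nearly logarithmic memory with no such bound on the work [16]. Lower bounds on the product of time and memory are known for sorting and for exact matrix computations [1, 5]. We know of no published one for the approximate solution of a discretized elliptic equation.

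We show that in three dimensions the two obstacles of [3] are linked. If the coefficient may jump between $n_0$ coarse cells, nearly linear work requires a memory of about $n_0^{2/3}$, the size of a cross-section of the coarse mesh. This holds for all algorithms, for every number of refinements, and without any unproved hypothesis from complexity theory. The reason is that three families of highly conducting fibres can make the solution operator carry out a Hadamard transform. We also show that a memory of $n_0^{2/3+\delta}$, up to logarithmic factors, is sufficient when the jumps are polynomially bounded and the contrast inside each coarse cell is bounded. In the plane we obtain the corresponding upper bound $n_0^{1/2+\delta}$, but a lower bound only for strongly anisotropic coefficients.

Section 2 fixes the problem and the model of computation. The lower bounds are proved in Sections 3 and 4. Section 5 shows how to evaluate a multilevel iteration without storing its vectors, and Section 6 uses this to reduce the problem to the coarse mesh. The coarse solver and the resulting upper bound are given in Section 7.

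## 2 The problem formulation

Let $\Omega=(0,m)^d$, $d\in\{2,3\}$. For $j=0,\dots,l$ divide $\Omega$ into closed cubes of side $h_j=2^{-j}$, the *cells* of level $j$. Cells of level $0$ are called coarse and are denoted by $Q$. Put
$$h=h_l,\qquad n_0=m^d,\qquad n=n_0h^{-d}.$$
Cut every cell into $d!$ simplices around its diagonal of direction $(1,\dots,1)$. The continuous piecewise linear functions vanishing on $\partial\Omega$ form nested spaces $V_0\subset\dots\subset V_l=V$. We identify functions with vectors of nodal values and consider
$$Au=f,\qquad (Av,w)=\int_\Omega (a\nabla v,\nabla w)\,dx. \tag{2.1}$$
The symmetric matrix $a$ is constant on each finest simplex, and
$$\omega_QI\le a\le K\omega_QI\quad\text{on every coarse cell }Q, \tag{2.2}$$
where the $\omega_Q$ are powers of two. The task is to compute $\tilde u$ with
$$\|\tilde u-u\|_A\le\varepsilon\|u\|_A,\qquad \|v\|_A=(Av,v)^{1/2}. \tag{2.3}$$

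The input consists of $a$, $f$, the $\omega_Q$, $K$ and $\varepsilon$. All input numbers are integer multiples of $2^{-\beta}$ of modulus at most $2^\beta$, where $\beta\ge2$ and $n\le2^\beta$.

The input is read-only. It may be read in any order and any number of times, one number per read. The nodal values of $\tilde u$ are written once each, in any order, and cannot be read back. The *memory* $M$ is the number of bits of all other storage, including registers and scratch disks. *Work* is counted in bit operations of a random access machine. Random choices are allowed.

We write $x\lesssim y$ if $x\le Cy$ with an absolute constant $C$. The symbol $\tilde O(x)$ means at most $x(K+\beta)^C$, where $C$ depends only on the parameter $\delta$ of Section 7. The Euclidean norm of a vector or array is $|\cdot|$, and $|v|_{1,D}=\|\nabla v\|_{L^2(D)}$.

## 3 The lower bound for flat orthogonal transforms

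We combine the method of stages of Borodin and Cook [5], applied to matrices in [1], with a small ball estimate [19, Corollary 2.4]. The latter states that if $\xi$ has independent uniform entries $\pm1$, then for every matrix $\Psi\ne0$ and every vector $y$,
$$\Pr\left\{|\Psi\xi-y|<\tfrac12\|\Psi\|_F\right\}\le2\exp\left(-c_1\|\Psi\|_F^2/\|\Psi\|^2\right). \tag{3.1}$$
Here $\|\cdot\|_F$ is the Frobenius norm and $c_1>0$ is absolute.

**Lemma 1.** *Let $\Phi$ be an $r\times t$ matrix with orthonormal rows and entries $\pm t^{-1/2}$, where $t$ is even and $r$ exceeds an absolute constant. Suppose that an algorithm with $2^M\ge2r$ states reads at most $T$ entries of $\xi$, counted with repetition, and writes a vector $y$. If*
$$|y-\Phi\xi|<\sqrt r/4$$
*with probability at least $1/2$ over $\xi$ and the random choices, then $TM\gtrsim tr$.*

**Proof.** Divide the run into $k=\max\{1,\lceil2T/t\rceil\}$ stages of at most $t/2$ reads each. Give each stage its own string of random bits, and fix these strings without decreasing the probability of success. We may assume $k\le r$, since otherwise $T\ge tr/2$.

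A stage number and a starting state determine a decision tree of depth at most $t/2$. There are at most $r2^M$ such trees. Run each of them on $\xi$, whether or not its starting state is actually reached.

At a leaf, the set $O$ of written coordinates and their values are fixed. Conditionally on the leaf, the unread signs are uniform, and they form a set $I$ with $|I|\ge t/2$. The submatrix $\Phi_{OI}$ has norm at most $1$, and $\|\Phi_{OI}\|_F^2\ge|O|/2$. By (3.1), the event
$$\sum_{i\in O}\big(y_i-(\Phi\xi)_i\big)^2<|O|/8 \tag{3.2}$$
has conditional probability at most $2e^{-c_1|O|/2}$.

If $k=1$, only one tree is used and it writes all $r$ coordinates. The probability of success is then below $1/2$. Hence $k\ge2$, and so $k\le4T/t$.

For a large constant $C$, the probability that some tree satisfies (3.2) with $|O|\ge CM$ is at most $r2^{M+1}e^{-c_1CM/2}\le1/4$. Choose a successful $\xi$ outside this event. The stages that write fewer than $CM$ coordinates account for at most $kCM$ coordinates in all. Therefore
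$$r/16>|y-\Phi\xi|^2\ge(r-kCM)/8 .$$
This gives $kCM>r/2$, and hence $TM\ge tr/(8C)$. ∎

The proof puts no restriction on the computation between two reads.

## 4 Construction of the hard coefficients

Let $m=16\mu$, where $\mu$ is a large power of two. Let $H$ be the symmetric Hadamard matrix of order $\mu$, so that $H_{ij}=\pm1$ and $H^2=\mu I$. Put
$$\hat H=\begin{bmatrix}H&-H\\-H&H\end{bmatrix},\qquad e_{ij}=\tfrac12(1+\hat H_{ij})\in\{0,1\},\qquad 1\le i,j\le2\mu .$$
Every row and column of $(e_{ij})$ contains $\mu$ ones. Representing signs by such a doubling is due to Gremban [13].

### 4.1 The fibre network

Let $d=3$, and label each coarse cell by its lowest corner. For $1\le i,j,k\le2\mu$ define the *fibres*
$$X_{jk}=(*,4j,4k),\qquad Y_{ik}=(4i,*,4k+2),\qquad Z_{ij}=(4i+2,4j+2,*),$$
where $*$ runs from $1$ to $m-2$. These closed sets are pairwise disjoint and do not meet $\partial\Omega$. The following coarse cells are the *contacts*, each with a conductivity $\gamma$:

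- the cell $(4i,4j,4k+1)$ if $e_{ij}=1$, which joins $X_{jk}$ to $Y_{ik}$, with $\gamma=1$;
- the cell $(4i+1,4j+2,4k+2)$ if $e_{jk}=1$, which joins $Y_{ik}$ to $Z_{ij}$, with $\gamma=1$;
- for each fibre the cell with $*=0$, which joins it to $\partial\Omega$, with $\gamma=\mu$.

Two opposite faces of each contact lie on the two objects it joins. Define the scalar coefficient
$$a=n^2\ \text{on fibres},\qquad a=\gamma\ \text{on contacts},\qquad a=1/n\ \text{elsewhere}. \tag{4.1}$$

For a vector $w$ indexed by the fibres put
$$(Nw,w)=\sum_{\text{contacts}}\gamma\,(w_F-w_{F'})^2,$$
where $F,F'$ are the objects joined and $w_{\partial\Omega}=0$. Then $N\ge\mu I$, and the diagonal entries of $N$ are at most $3\mu$.

Next we define a random load. Choose $s=m/(2h^3)$ nodes in every fibre $X_{jk}$. For $j,k\le\mu$ put independent uniform signs at these nodes. They form a vector $\xi$ of length
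$$t=\mu^2s=n/512 .$$
Copy the signs of $X_{jk}$ to $X_{j+\mu,k+\mu}$, and their negatives to $X_{j+\mu,k}$ and $X_{j,k+\mu}$. All other entries of $f$ are zero.

Let $b$ be the $\mu\times\mu$ array of total loads on the fibres $X_{jk}$ with $j,k\le\mu$. Let $\bar b$ be the vector of total loads on all fibres. Then $|\bar b|=2|b|$, and the expectation of $|b|^2$ is $t$.

We seek the solution of $Nw=\bar b$ among arrays that change sign when either index is shifted by $\mu$. Their leading $\mu\times\mu$ blocks must satisfy
$$2\mu w^X-Hw^Y=b,\qquad 3\mu w^Y-Hw^X-w^ZH=0,\qquad 2\mu w^Z-w^YH=0 .$$
Eliminating $w^X$ and $w^Z$ gives $(3\mu-1)w^Y=Hb/(2\mu)$, and so
$$w^Z=\frac{HbH}{4\mu^2(3\mu-1)}. \tag{4.2}$$
The map $\Phi\xi=t^{-1/2}HbH$ has $r=\mu^2$ orthonormal rows and entries $\pm t^{-1/2}$.

### 4.2 The finite element solution

Fix a node $z_F$ in every fibre $F$, and write $\hat v=(v(z_F))_F$ for $v\in V$.

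**Lemma 2.** *If $|b|^2\le10t$ and $\tilde u$ satisfies (2.3), then*
$$\Big(\sum_F(\tilde u(z_F)-w_F)^2\Big)^{1/2}\lesssim\big(\varepsilon m^{-1}+m^{-5/2}\big)\sqrt t .$$

**Proof.** Let $v\in V$. Any two nodes of a fibre are joined inside it by a path of $O(m/h)$ mesh edges. The squared increment of $v$ along an edge of a simplex $\tau$ is at most $Ch^{-1}|v|_{1,\tau}^2$. Hence the oscillations of $v$ on the fibres satisfy
$$o(v)^2:=\sum_F(\operatorname{osc}_Fv)^2\lesssim mh^{-2}n^{-2}\|v\|_A^2=m^{-5}h^4\|v\|_A^2. \tag{4.3}$$
On a boundary contact $Q$, the squared mean of $v$ over the inner face is at most $|v|_{1,Q}^2$. Since $a=\mu$ there,
$$|\hat v|^2\le2\mu^{-1}\|v\|_A^2+2o(v)^2\lesssim m^{-1}\|v\|_A^2. \tag{4.4}$$

Let $u_0\in V_0$ equal $w_F$ on each fibre $F$ and vanish at all other coarse nodes. From $N\ge\mu I$ we obtain
$$(Nw,w)\lesssim t/m,\qquad |u_0|_{1,\Omega}^2\lesssim m|w|^2\lesssim t/m .$$
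On a contact, $u_0$ is a linear function of the coordinate across it. Therefore
$$\|u_0\|_A^2\le(Nw,w)+n^{-1}|u_0|_{1,\Omega}^2\lesssim t/m .$$

We now estimate $(Au_0-f,v)$. The fibres contribute nothing to $(Au_0,v)$. A contact contributes $\gamma(w_F-w_{F'})$ times the difference of the means of $v$ over its two faces. Thus the total contribution of the contacts differs from $(Nw,\hat v)$ by at most
$$C(Nw,w)^{1/2}\mu^{1/2}o(v)\lesssim\sqrt t\,o(v).$$
The remaining cells contribute at most
$$n^{-1/2}|u_0|_{1,\Omega}\|v\|_A\lesssim\sqrt t\,m^{-2}\|v\|_A .$$
Finally,
$$|(f,v)-(\bar b,\hat v)|\le2\mu s\,o(v)=2\sqrt{st}\,o(v).$$
Since $Nw=\bar b$, these estimates and (4.3) give
$$\|u-u_0\|_A\lesssim\sqrt t\,m^{-2},\qquad \|u\|_A\lesssim\sqrt{t/m}.$$
Apply (4.4) to $v=\tilde u-u_0$. ∎

**Theorem 1.** *There are constants $c>0$ and $m_*$ with the following property. Let $d=3$, let $l\ge0$, let $m\ge m_*$ be a power of two, and let $a$ be given by (4.1). Suppose that an algorithm with $M\ge\log_2n$ bits of memory makes at most $T$ reads. Suppose also that, for every $f$ with entries in $\{-1,0,1\}$, it achieves (2.3) with $\varepsilon=c\,n_0^{-1/3}$ with probability at least $2/3$. Then*
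$$TM\ge c\,n\,n_0^{2/3}.$$

**Proof.** Use the random load above. By Markov's inequality, the hypotheses of Lemma 2 hold with probability at least $2/3-1/10>1/2$. Put
$$y_{ij}=4\mu^2(3\mu-1)\,t^{-1/2}\,\tilde u(z_{Z_{ij}}),\qquad i,j\le\mu .$$
By (4.2) and Lemma 2,
$$|y-\Phi\xi|\lesssim\mu\,(\varepsilon m+m^{-1/2}).$$
Thus $|y-\Phi\xi|<\mu/4=\sqrt r/4$ if $c$ is small and $m_*$ is large. Each read reveals at most one entry of $\xi$. Lemma 1 gives $TM\gtrsim t\mu^2\gtrsim n\,n_0^{2/3}$. ∎

**Remark 1.** The algorithm may be tailored to the coefficient (4.1). Hence no precomputed read-only preconditioner or factorization, of any size, avoids the bound. For $l=0$, a memory polynomial in $\log n$ forces $n^{5/3-o(1)}$ work.

### 4.3 The plane anisotropic case

In the plane, anisotropy allows two fibres to cross. We use the familiar device of replacing a crossing by linear relations.

**Theorem 2.** *Let $d=2$, let $l=0$, and let $m$ be a sufficiently large power of two. There is an elementwise constant matrix coefficient, with eigenvalues between $1/n$ and $Cn^3$, for which the assumptions on the algorithm in Theorem 1, with $\varepsilon=c\,n^{-1/4}$, imply $TM\ge c\,n^{3/2}$. The constants $c,C>0$ are absolute.*

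**Proof.** Call the nodes $(4i,4j)$, $1\le i,j\le2\mu$, crossings. Let $X_j$ and $Y_i$ consist of the interior nodes of row $4j$ and column $4i$, other than crossings. At a crossing let $v_C,v_E,v_W,v_N,v_S,v_D$ be the values at the offsets $(0,0)$, $(1,0)$, $(-1,0)$, $(0,1)$, $(0,-1)$, $(1,1)$.

The *strong forms* are the differences of $v$ at adjacent nodes of a fibre and, at each crossing,
$$2v_C-v_N-v_W,\qquad 2v_C-v_S-v_E,\qquad 2v_C-v_D-v_N,\qquad v_D-v_E .$$
Let $z_F$ be the node $(1,4j)$ of $X_j$ or the node $(4i,1)$ of $Y_i$. Define
$$(Av,v)=n^3\sum(\text{strong forms})^2+\sum_{i,j}e_{ij}(v_E-v_S)^2+\mu|\hat v|^2+n^{-1}|v|_{1,\Omega}^2 .$$
Regard $v(z_F)$ as a difference with the adjacent boundary node. Then every squared form involves the vertices of one triangle and vanishes on constants. It is therefore the energy of a rank-one coefficient on that triangle, and $A$ has the form (2.1).

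The differences $v_W-v_E$ and $v_N-v_S$ are signed sums of three strong forms. Hence $o(v)^2\lesssim mn^{-3}\|v\|_A^2$. Inequality (4.4) is immediate.

For $j\le\mu$ put independent signs at $s=m/2$ nodes of $X_j$, with sum $b_j$, and put their negatives on $X_{j+\mu}$. Now $t=\mu s=n/32$. The network equations are $2\mu w^X-Hw^Y=b$ and $2\mu w^Y=Hw^X$, so
$$w^Y=\frac{Hb}{4\mu^2-\mu}.$$
Let $u_0$ equal $w_F$ on each fibre. At the crossing of $X_j$ and $Y_i$ set $v_D=w_{X_j}$ and $v_C=(w_{X_j}+w_{Y_i})/2$, and let $u_0$ vanish at all other nodes. Every strong form vanishes on $u_0$.

Suppose $|b|^2\le10t$. The contact, background and load errors in the proof of Lemma 2 are now bounded by constant multiples of
$$\sqrt t\,o(v),\qquad \sqrt t\,m^{-3/2}\|v\|_A,\qquad \sqrt{st}\,o(v).$$
Thus $\|u-u_0\|_A\lesssim\sqrt t\,m^{-3/2}$, and again $\|u\|_A\lesssim\sqrt{t/m}$. By (4.4), the numbers $y_i=(4\mu^2-\mu)t^{-1/2}\tilde u(z_{Y_i})$, $i\le\mu$, satisfy
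$$|y-t^{-1/2}Hb|\lesssim\varepsilon m+1 .$$
The left side is less than $\sqrt\mu/4$ for small $c$ and large $m$. Lemma 1 with $r=\mu$ completes the proof. ∎

## 5 The segmental evaluation of multilevel iterations

We turn to the upper bound. The tool of this section combines segmental refinement [8] with the recomputation of discarded factors [11] and with elimination level by level. Localized eliminations for rough coefficients appear in [17]. Here we eliminate the unknowns of the *iteration*, which makes the locality exact.

Identify a node with the cell of the same level whose lowest corner it is. The distance between two cells of one level is the maximum-norm distance between their integer indices. A *local recurrence of width $p$* is a finite sequence
$$x_t=g_t+\sum_{s<t}W_{ts}x_s \tag{5.1}$$
with the following properties:

1. Each $x_t$ is a vector on the cells of one level, and each level carries at most $p$ of the $x_t$.
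2. The matrices $W_{ts}$ couple only intersecting cells of equal or adjacent levels.
3. Every entry of $g_t$ and $W_{ts}$ can be computed with $\tilde O(1)$ work. All entries are integer multiples of $1/q$ of modulus at most $q$, for one integer $q$ with $\log q=\tilde O(1)$.

**Lemma 3.** *Let $p=\tilde O(1)$ and $\rho=2p+1$. The values of all the $x_t$ inside a coarse cell $Q$ depend only on the entries of the $g_t$ in the coarse cells within distance $\rho$ of $Q$. They can be generated exactly, one after another, with work $\tilde O(h^{-d})$ and memory $\tilde O(1)$.*

**Proof.** Group the unknowns of (5.1) by levels into blocks $x^{(j)}$. Denote the corresponding blocks of the data by $g^{(j)}$ and $W^{j,i}$. Eliminating from the finest level gives
$$\begin{aligned}E_j&=W^{j,j}+W^{j,j+1}R_{j+1}W^{j+1,j}, & R_j&=(I-E_j)^{-1},\\ y_j&=R_j\big(g^{(j)}+W^{j,j+1}y_{j+1}\big), & x^{(j)}&=y_j+R_jW^{j,j-1}x^{(j-1)},\end{aligned} \tag{5.2}$$
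where terms of nonexistent levels are omitted. Each $E_j$ is strictly triangular with respect to $t$.

An entry of $R_j$ is a sum of products of entries of $W$ along paths of unknowns on the levels $j,\dots,l$. The index $t$ increases along a path, so a path contains at most $p$ cells of each level. Consecutive cells intersect, so their union has diameter at most
$$p\sum_{i\ge j}h_i\le2ph_j .$$
Hence $R_j$ couples only cells within distance $2p$. The same argument for $j=0$ proves the first assertion. Paths have length at most $p(l+1)$, so all numbers in (5.2) are represented exactly with $\tilde O(1)$ bits.

Let $U_j(z)$ consist of the rows of $R_j$ and the entries of $y_j$ at the cell $z$. A row of $R_j$ is found from $R_j=I+R_jE_j$ by substitution, and only cells within distance $2p$ of $z$ take part. Therefore $U_j(z)$ is computed with $\tilde O(1)$ work from $U_{j+1}$ on the children of the cells within distance $\rho$ of $z$.

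To compute $U_j$ on a box with sides at most $b=\tilde O(1)$, we need $U_{j+1}$ on a box with sides at most $2(b+2\rho)$. Cut the latter into $2^d$ boxes with sides at most $b+2\rho$, and treat these recursively, one after another. No box in the recursion has a side above $b+2\rho l$, and there are at most $2^{d(i-j)}$ calls on level $i$. The work is $\tilde O(2^{d(l-j)})$ and the memory is $\tilde O(1)$.

Now traverse the tree of subcells of $Q$ depth first. At a cell $z$ of level $j$, keep $x^{(j)}$ on the cells within distance $2\rho$ of $z$. By (5.2), these values require $U_j$ on the same box, which we compute afresh. They also require $x^{(j-1)}$ within distance $\rho+p+1\le2\rho$ of the parent of $z$, which is being kept. There are $2^{dj}$ subcells on level $j$, so each level costs $\tilde O(2^{dl})$. ∎

## 6 The reduction to the coarse mesh

Let $(Pv)_Q=v_Q$ be the mean of $v$ over $Q$. Put $\Lambda=\operatorname{diag}(\omega_Q)$ and
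$$\hat A=A+P^T\Lambda P,\qquad S=\Lambda-\Lambda P\hat A^{-1}P^T\Lambda .$$
The vector $c=Pu$ satisfies
$$Sc=\Lambda P\hat A^{-1}f,\qquad u=\hat A^{-1}(f+P^T\Lambda c). \tag{6.1}$$
Moreover, for every coarse vector $c$,
$$(Sc,c)=\min_{v\in V}\Big\{\|v\|_A^2+\sum_Q\omega_Q(v_Q-c_Q)^2\Big\}. \tag{6.2}$$
We show that $\hat A$ has a robust local preconditioner and that $S$ is spectrally close to a graph Laplacian. The estimates are of a kind familiar from [7, 9, 21]. Proofs are included because their constants must not depend on $n_0$ or on the $\omega_Q$.

In this section $F$ denotes a face of a coarse cell, of any codimension $r\in\{1,\dots,d\}$, and $v_F$ is the mean of $v$ over $F$. Put $\chi_F=h$ if $r=3$, and $\chi_F=1$ otherwise. Let $L=l+1$.

**Lemma 4.** *Let $F$ be a face of $Q$, and let $F_j$ be the part of $Q$ within maximum-norm distance $h_j$ of $F$. For $v\in V$ and $0\le j\le l$,*
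$$\chi_F(v_F-v_Q)^2\lesssim L^2|v|_{1,Q}^2, \tag{6.3}$$
$$\|v\|_{L^2(F_j)}^2\lesssim h_j^2L^2\|v\|_{H^1(Q)}^2\quad\text{if }r=2. \tag{6.4}$$

**Proof.** The sections of $Q$ orthogonal to $F$ are $r$-dimensional unit cubes. On a section $D$, let $\alpha_i$ be the mean of $v$ over $D\cap F_i$. The Poincaré inequality gives
$$|\alpha_{i+1}-\alpha_i|^2\lesssim h_i^{2-r}|v|_{1,D}^2 .$$
For $r=2$ it follows that $|\alpha_j|\lesssim L\|v\|_{H^1(D)}$. Also
$$\|v\|_{L^2(D\cap F_j)}^2\lesssim h_j^2\big(\alpha_j^2+|v|_{1,D}^2\big).$$
Integration along $F$ proves (6.4).

For any $r$, integration along $F$ shows that the means of $v$ over $F_i$ and $F_{i+1}$ differ by at most $Ch_i^{1-r/2}|v|_{1,Q}$. On a finest cell $\tau$ we have $(\operatorname{osc}_\tau v)^2\lesssim h^{2-d}|v|_{1,\tau}^2$. Averaging over the $h^{r-d}$ cells of $F_l$ shows that the means over $F_l$ and $F$ differ by at most $Ch^{1-r/2}|v|_{1,Q}$. Summation proves (6.3). ∎

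Let $I_j$ be the embedding of $V_j$ in $V$. Let $D_j$ be the diagonal matrix whose entry at a node $z$ is $h_j^{d-2}\max_{Q\ni z}\omega_Q$. The weighted form of the preconditioner of [6] is
$$B=\sum_{j=0}^lI_jD_j^{-1}I_j^T .$$

**Lemma 5.** *$L^{-3}B^{-1}\lesssim\hat A\lesssim KL\,B^{-1}$.*

**Proof.** Put $\|v\|_\omega^2=\sum_Q\omega_Q\|v\|_{H^1(Q)}^2$. By the Poincaré inequality,
$$\|v\|_\omega^2\lesssim(\hat Av,v)\lesssim K\|v\|_\omega^2 .$$
We use the standard identity
$$(B^{-1}v,v)=\min\Big\{\sum_j(D_jv_j,v_j):\ v=\sum_jv_j,\ v_j\in V_j\Big\}.$$
Here $(D_jv_j,v_j)$ is equivalent to $h_j^{-2}\sum_Q\omega_Q\|v_j\|_{L^2(Q)}^2$. The inverse inequality gives $\|v_j\|_\omega^2\lesssim(D_jv_j,v_j)$. The upper bound follows by the Cauchy–Schwarz inequality.

For the lower bound, define $\Pi_jv\in V_j$ for $j<l$ by its nodal values. At a node on a coarse face of codimension two, the value is zero. At a node interior to a coarse cell or to a face of codimension one, it is the mean of $v$ over the centred cube of side $h_j$ in that cell or face.

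Let $\tau\subset Q$ be a cell of level $j$, and let $\tau^*$ be the union of the cells of level $j$ in $Q$ that meet it. Let $\alpha$ be the mean of $v$ over $\tau^*$. At a vertex $z$ of $\tau$ where a mean was taken, the Poincaré and trace inequalities give
$$h_j^d|\Pi_jv(z)-\alpha|^2\lesssim h_j^2|v|_{1,\tau^*}^2 .$$
At any other vertex the left side equals $h_j^d\alpha^2\le\|v\|_{L^2(\tau^*)}^2$. In that case $\tau^*\subset F_{\max(j-1,0)}$ for a face $F$ of codimension two. Summing over $\tau$ and using (6.4), we obtain
$$\|v-\Pi_jv\|_{L^2(Q)}^2\lesssim h_j^2L^2\|v\|_{H^1(Q)}^2 .$$
Put $\Pi_l=I$ and $\Pi_{-1}=0$. The decomposition $v_j=\Pi_jv-\Pi_{j-1}v$ gives $(B^{-1}v,v)\lesssim L^3\|v\|_\omega^2$. ∎

For a coarse vector $c$, put $c_F=0$ if $F\subset\partial\Omega$. Otherwise put $c_F=c_{Q(F)}$, where $Q(F)$ is a fixed cell of largest weight among those containing $F$. Define
$$(Gc,c)=\sum_Q\sum_{F\subset\partial Q}\omega_Q\chi_F(c_Q-c_F)^2 .$$
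This is the Laplacian of a weighted graph on the coarse cells and one *ground* vertex, at which the value is zero. Two cells are joined only if they intersect. Cells sharing a face of codimension one are always joined.

**Lemma 6.** *$L^{-2}G\lesssim S\lesssim KL\,G$.*

**Proof.** For $v\in V$ and $Q'=Q(F)$ write
$$c_Q-c_F=(c_Q-v_Q)+(v_Q-v_F)+(v_F-v_{Q'})+(v_{Q'}-c_{Q'}).$$
If $F\subset\partial\Omega$, then $v_F=0$ and only the first two terms occur. Since $\omega_Q\le\omega_{Q'}$ and $\chi_F\le1$, the lower bound follows from (6.2) and (6.3).

For the upper bound we use finite element functions $\theta_F$ on $Q$ that equal one at the nodes in the relative interior of $F$ and zero at the other nodes of $\partial Q$. They can be chosen with
$$\|\theta_F\|_{H^1(Q)}^2\lesssim L\chi_F .$$
For $r\ge2$, extension by zero at the interior nodes gives the bound $Ch^{r-2}$. For $r=1$, let $x_1$ be the distance to $F$, and let $\varphi$ be the distance from the projection on $F$ to the boundary $\partial F$. Interpolate $\max\{0,1-x_1/\varphi\}$, taken as zero where $\varphi=0$. The gradient of the interpolant is at most $C/\max\{h,\operatorname{dist}(x,\partial F)\}$, and its square has integral $O(L)$.

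The function $v=c_Q+\sum_F(c_F-c_Q)\theta_F$ on each $Q$ belongs to $V$. Insert it in (6.2). ∎

Let $\eta=2^{-C_0\beta}$, where $C_0$ is a large constant. Choose a power of two $\sigma$ of order $1/(KL)$ such that $\sigma\hat A\le B^{-1}$, and put
$$B_k=\sigma\sum_{i<k}(I-\sigma B\hat A)^iB .$$
By Lemma 5, some $k=\tilde O(1)$ gives $(1-\eta)\hat A^{-1}\le B_k\le\hat A^{-1}$. Define
$$\tilde S=\Lambda-\Lambda PB_kP^T\Lambda,\qquad g=\Lambda PB_kf .$$
Then $0\le\tilde S-S\le\eta\Lambda$.

The matrices $A$, $\hat A$, $\Lambda$, $S$ and their inverses have norms $2^{O(\beta)}$. For $S^{-1}$ this follows from $S^{-1}=\Lambda^{-1}+PA^{-1}P^T$. We may assume $f\ne0$, so that $\|u\|_A\ge2^{-O(\beta)}$. Hence, for large $C_0$, two conclusions hold. First, after $G$ is scaled by a power of two,
$$G\le\tilde S\le\kappa G,\qquad \kappa=\tilde O(1). \tag{6.5}$$
Second, comparison with (6.1) shows that
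$$\|\tilde c-\tilde S^{-1}g\|_\infty\le\eta\quad\Longrightarrow\quad \tilde u=B_k(f+P^T\Lambda\tilde c)\ \text{ satisfies (2.3)}. \tag{6.6}$$

Multiplication by $A$ is local on level $l$. Multiplication by $B$ consists of one restriction sweep and one prolongation sweep. The matrix $P$ integrates over the finest cells and then sums over children, level by level. All coefficients are multiples of $2^{-O(\beta)}/3$. Thus the application of $B_k$, with $P^T\Lambda$ before it and $\Lambda P$ after it, is a local recurrence of width $O(k)$. Lemma 3 gives the following, with $\rho=\tilde O(1)$.

**Lemma 7.** *The matrix $\tilde S$ couples only coarse cells within distance $\rho$. An entry of $\tilde S$ or of $g$ can be evaluated with work $\tilde O(h^{-d})$ and memory $\tilde O(1)$. The same bounds hold for writing $\tilde u$ in a coarse cell $Q$, given the values of $\tilde c$ within distance $\rho$ of $Q$ as binary numbers of $\tilde O(1)$ digits.*

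## 7 The variable-step substructuring method

### 7.1 Preliminaries and description

It remains to solve $\tilde Sc=g$ without storing $c$. We use two published results. Consider a connected graph with $E$ edges and positive weights, and a failure probability $\pi$. Each of the following can be computed with $E$ times a power of $\log(E/\pi)$ operations.

- **(a)** For any vertex set $U$, a graph on $U$ with $O(|U|\log(E/\pi))$ edges whose Laplacian is spectrally within a factor $2$ of the Schur complement onto $U$ [10, Theorem 2.2].
- **(b)** A permuted triangular factorization of a matrix that is spectrally within a factor $2$ of the Laplacian [14].

The number of operations also bounds the storage and the size of the factors. We take $\pi=2^{-C\beta}$ with a large constant $C$.

These algorithms are stated in exact arithmetic. For our graphs, whose nonzero Laplacian eigenvalues lie between $2^{-O(\beta)}$ and $2^{O(\beta)}$, floating-point numbers of $b=\tilde O(1)$ bits suffice. Indeed, new edge weights arise only by rescaling, by addition, and by the series rule $ww'/(w+w')$. These maps are monotone and homogeneous of degree one, so each operation adds $O(2^{-b})$ to the largest relative error. The rounded run can therefore be coupled to an exact run making the same random choices, except with probability $2^{O(\beta)-b}$. The remaining numerical steps are triangular solves and random projections, used to estimate effective resistances within a constant factor. They are backward stable, and the condition numbers are $2^{O(\beta)}$.

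**The boxes.** Fix $\delta>0$, and put $q=\lceil m^\delta\rceil$ and $r=\lceil1/\delta\rceil$. In each coordinate direction, group the layers of coarse cells into slabs of thickness $2\rho+1$, numbered from zero.

The whole coarse mesh is the box of depth $0$. For a box $X$ of depth $e<r$, the *interface* $\Gamma(X)$ consists of its cells that lie in a slab whose number is divisible by $q^{r-1-e}$. The rest of $X$ splits into its *sub-boxes*, which have depth $e+1$. At depth $r-1$ we have $\Gamma(X)=X$.

A box contains at most $q$ interface slabs in each direction. Hence
$$|\Gamma(X)|=\tilde O(m^{d-1+\delta}). \tag{7.1}$$
Different boxes of the same depth are more than $2\rho$ apart. Consequently, every cell outside $X$ that is coupled to $X$ lies in the interface of an ancestor of $X$.

**The preconditioners.** We propagate sparse Schur complements through the boxes, as is done for separator trees in [12]. Let $\partial X$ consist of the ground and the cells outside $X$ that meet $X$. Let $\mathcal G(X)$ be the graph of the edges of $G$ with an end in $X$. Isolated vertices are discarded, so this graph is connected.

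Define recursively a graph $\mathcal H(X)$ on $\Gamma(X)\cup\partial X$ and a *sketch* of $X$. The graph $\mathcal H(X)$ is the union of the sketches of the sub-boxes and the edges of $\mathcal G(X)$ that meet no sub-box. The sketch of $X$ is obtained from $\mathcal H(X)$ by (a) with $U=\partial X$.

Now identify $\partial X$ with the ground in $\mathcal H(X)$, apply (b), and fix the value at the ground to zero. This gives a positive definite matrix $C_X$ on $\Gamma(X)$. Systems with $C_X$ are solved by triangular substitutions.

**The iteration.** The procedure $\mathrm{Solve}(X)$ treats the equations of $\tilde Sc=g$ that belong to $X$. The values stored on the interfaces of the ancestors serve as boundary data.

1. Compute $C_X$, and store the vector $c_\Gamma=0$ on $\Gamma(X)$.
2. Repeat the following $\nu$ times. Call $\mathrm{Solve}(Y)$ for each sub-box $Y$. Use each returned value to accumulate the residual $\zeta$ of the equations on $\Gamma(X)$, and then discard it. Replace $c_\Gamma$ by $c_\Gamma+2^{-r}\kappa^{-1}C_X^{-1}\zeta$.
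3. Return the values $c_\Gamma$. Call $\mathrm{Solve}(Y)$ once more for each sub-box, and pass on the values it returns.

As in [3, 4], the inner systems are solved only approximately.

### 7.2 The rate of convergence

**Lemma 8.** *Suppose that all calls of (a) and (b) succeed. For a suitable $\nu=\tilde O(1)$, and with numbers of $\tilde O(1)$ bits, the call for the whole mesh returns $\tilde c$ with $\|\tilde c-\tilde S^{-1}g\|_\infty\le\eta$.*

**Proof.** No edge of $G$ meets two sub-boxes. Schur complements are monotone and can be taken in stages. By induction, $\mathcal H(X)$ is therefore within a factor $2^{r-1}$ of the Schur complement of $\mathcal G(X)$ onto $\Gamma(X)\cup\partial X$. Hence $C_X$ is within a factor $2^r$ of the Schur complement of the principal submatrix $G_{XX}$ onto $\Gamma(X)$.

Let $\Sigma_X$ be the Schur complement of $\tilde S_{XX}$ onto $\Gamma(X)$. By (6.5),
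$$2^{-r}C_X\le\Sigma_X\le2^r\kappa\,C_X .$$
With exact inner solves, $\zeta$ is the residual of the system with matrix $\Sigma_X$. Each repetition in step 2 then contracts the error in the $\Sigma_X$-norm by the factor $1-4^{-r}/\kappa$.

Put $\eta_e=2^{-eC_1\beta}\eta$. We show, by descending induction on $e$, that a call of depth $e$ solves its own system with maximum error at most $\eta_e$.

All principal submatrices and Schur complements of $\tilde S$, and their inverses, have norms $2^{O(\beta)}$. Thus inner errors of size $\eta_{e+1}$, together with sufficiently fine rounding, perturb one step by at most $2^{O(\beta)}\eta_{e+1}$. The constant in the exponent does not depend on $C_1$. Since the depth is bounded, all boundary data and initial errors are at most $2^{O(\beta)}$.

Summing the geometric series, we find that after $\nu=\tilde O(1)$ steps the error of $c_\Gamma$ is at most $2^{O(\beta)}\eta_{e+1}$. A bound of the same form follows for the values returned in step 3. It is at most $\eta_e$ if $C_1$ is large. ∎

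### 7.3 Computational complexity

The sets $\partial Y$ of different sub-boxes have only the ground in common. Hence $\mathcal H(X)$ has $\tilde O(|\Gamma(X)|+|\partial X|)$ edges. Computing the sketches depth first, we obtain $C_X$ with work $\tilde O(|X|)$ and, by (7.1), with memory $\tilde O(m^{d-1+\delta})$. At most $r$ calls of Solve are active at a time, so the same memory bound holds for the whole iteration.

Apart from its inner calls, $\mathrm{Solve}(X)$ uses $\tilde O(|X|)$ work and $\tilde O(|X|)$ entries of $\tilde S$ and $g$. Each box is called at most $(\nu+1)^r=\tilde O(1)$ times. Thus $\tilde O(n_0)$ entries are evaluated in all, and by Lemma 7 the total work is
$$\tilde O(n_0h^{-d})=\tilde O(n).$$
There are $\tilde O(n_0)\le2^{O(\beta)}$ calls of (a) and (b). With our choice of $\pi$, they all succeed with probability at least $1-2^{-\beta}$.

It remains to write $\tilde u$. Call an invocation of Solve *final* if it is the outermost one or is made in step 3 of a final one. The cells within distance $\rho$ of a coarse cell $Q$ meet at most one box of each depth. Let $X$ be the deepest box they meet. They then lie in the interfaces of $X$ and its ancestors, so their values $\tilde c$ are all in memory at step 3 of the final call for $X$. At that moment we write $\tilde u$ in $Q$ by Lemma 7. Each $Q$ is treated once, at a total cost of $\tilde O(n)$.

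Together with (6.6) and Lemma 8, this proves the upper bound.

**Theorem 3.** *Let $d\in\{2,3\}$ and $\delta>0$. There is a randomized algorithm that, for every problem (2.1), (2.2) with data as in Section 2, achieves (2.3) with probability at least $1-2^{-\beta}$. Its work and memory are at most*
$$n\,(K+\beta)^C\qquad\text{and}\qquad n_0^{(d-1)/d+\delta}\,(K+\beta)^C ,$$
*respectively, where $C$ depends only on $\delta$.*

The problems of Theorem 1 have $K=1$ and $\beta=2\log_2n+O(1)$, so they belong to the class covered by Theorem 3. The two results combine as follows.

**Theorem 4.** *Let $d=3$, let $K$ be bounded, and let $\beta=\lceil C'\log_2n\rceil$ for a fixed $C'\ge3$. For every $\delta>0$, the problems (2.1), (2.2) can be solved to accuracy (2.3), with probability at least $2/3$, with work $n\log^{O(1)}n$ and memory*
$$n_0^{2/3+\delta}\log^{O(1)}n .$$
*For every sufficiently large power of two $m$ and every $l\ge0$, any algorithm that does so with work $n\log^{O(1)}n$ needs memory at least*
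$$n_0^{2/3}\big/\log^{O(1)}n .$$

**Remark 2.** The polynomial dependence on $K$ in Theorem 3 cannot be replaced by a polylogarithmic one when $d=3$. Take $l=0$ in Theorem 1 and regard the whole cube as a single coarse cell. The resulting problem has $n_0=1$ and $K=n^3$, and still $TM\gtrsim n^{5/3}$.

**Remark 3.** The exponent $C$ in Theorem 3 is large and grows as $\delta$ decreases, and no claim of practical efficiency is made. We have not shown that the tradeoff of Theorem 1 is attained for general coefficients when $M$ is much smaller than $n_0^{2/3}$. In the plane, the coefficient of Theorem 2 has unbounded $K$, so the sharpness of the exponent $1/2$ for bounded $K$ remains open.

## References

[1] K. Abrahamson, *Time-space tradeoffs for algebraic problems on general sequential machines*, J. Comput. System Sci., 43 (1991), pp. 269–289.

[2] M.F. Adams, J. Brown, M. Knepley, R. Samtaney, *Segmental refinement: a multigrid technique for data locality*, SIAM J. Sci. Comput., 38 (2016), pp. C426–C440.

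[3] O. Axelsson, M. Larin, *An element-by-element version of variable-step multilevel preconditioning methods*.

[4] O. Axelsson, P. Vassilevski, *Variable-step multilevel preconditioning methods, I: Self-adjoint and positive definite elliptic problems*, Numer. Lin. Alg. Appl., 1 (1994), pp. 75–101.

[5] A. Borodin, S. Cook, *A time-space tradeoff for sorting on a general sequential model of computation*, SIAM J. Comput., 11 (1982), pp. 287–297.

[6] J.H. Bramble, J.E. Pasciak, J. Xu, *Parallel multilevel preconditioners*, Math. Comp., 55 (1990), pp. 1–22.

[7] J.H. Bramble, J. Xu, *Some estimates for a weighted $L^2$ projection*, Math. Comp., 56 (1991), pp. 463–476.

[8] A. Brandt, *Multi-level adaptive solutions to boundary-value problems*, Math. Comp., 31 (1977), pp. 333–390.

[9] M. Dryja, M.V. Sarkis, O.B. Widlund, *Multilevel Schwarz methods for elliptic problems with discontinuous coefficients in three dimensions*, Numer. Math., 72 (1996), pp. 313–348.

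[10] D. Durfee, R. Kyng, J. Peebles, A.B. Rao, S. Sachdeva, *Sampling random spanning trees faster than matrix multiplication*, Proc. STOC 2017; arXiv:1611.07451.

[11] S.C. Eisenstat, M.H. Schultz, A.H. Sherman, *Applications of an element model for Gaussian elimination*, in Sparse Matrix Computations, Academic Press, 1976, pp. 85–96.

[12] G. Goranci, M. Henzinger, P. Peng, *Dynamic effective resistances and approximate Schur complement on separable graphs*, Proc. ESA 2018.

[13] K.D. Gremban, *Combinatorial Preconditioners for Sparse, Symmetric, Diagonally Dominant Linear Systems*, PhD thesis, Carnegie Mellon University, 1996.

[14] R. Kyng, S. Sachdeva, *Approximate Gaussian elimination for Laplacians: fast, sparse, and simple*, Proc. FOCS 2016.

[15] C.E. Leiserson, S. Rao, S. Toledo, *Efficient out-of-core algorithms for linear relaxation using blocking covers*, J. Comput. System Sci., 54 (1997), pp. 332–344.

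[16] J. Murtagh, O. Reingold, A. Sidford, S. Vadhan, *Derandomization beyond connectivity: undirected Laplacian systems in nearly logarithmic space*, Proc. FOCS 2017.

[17] H. Owhadi, *Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games*, SIAM Rev., 59 (2017), pp. 99–149.

[18] V. Pan, J. Reif, *Compact multigrid*, SIAM J. Sci. Stat. Comput., 13 (1992), pp. 119–127.

[19] M. Rudelson, R. Vershynin, *Hanson–Wright inequality and sub-gaussian concentration*, Electron. Commun. Probab., 18 (2013), no. 82.

[20] D.A. Spielman, S.-H. Teng, *Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems*, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 835–885.

[21] A. Toselli, O. Widlund, *Domain Decomposition Methods: Algorithms and Theory*, Springer, 2005.
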